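\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\Lsc}{\mathrm{Lsc}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\LACG}{\mathrm{LACG}}
\newcommand{\gu}{g^{\natural}}
\newcommand{\gsu}{g^{\natural\natural}}
\newcommand{\del}{\partial}
\newcommand{\delc}{\widehat{\partial}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc A short proof of Lassonde's\\ subdifferential determination theorem}
\medskip\\
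Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Lassonde introduced three classes of upper semismooth functions on a Banach
space and showed that their members are determined, up to a constant, by an
abstract subdifferential. We prove this theorem by one argument for the three
classes, starting from Ekeland's principle and an elementary monotonicity
test on the real line. Treiman's theorem on tangent cones, which underlies
the original proof, is not needed. We also show that a condition on domains,
used tacitly in two of the three original cases, cannot be omitted.

\section{Introduction}\label{intro}

This paper is about the \textit{subdifferential determination} problem:
if two lower semicontinuous functions satisfy $\del f\subset\del g$ on an
open convex set, must $f-g$ be constant there?

For convex functions the answer is yes, by the theorems of Moreau
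\cite{Mor65} in Hilbert spaces and Rockafellar \cite{Roc70} in Banach spaces.
Positive answers for classes of locally Lipschitz functions were given,
among others, by Correa-Jofr\'e \cite{CJ89} and Borwein-Moors \cite{BM98},
and for classes of extended-real-valued functions by Thibault-Zagrodny
\cite{TZ05,TZ10}. Building on \cite{Las17}, Lassonde
\cite[Theorem 4.2]{Las18} brought many of these results into one framework.
His subdifferential is only required to obey a separation principle, and his
function $g$ is \textit{upper semismooth}: roughly, the radial subderivative
$g^r(z;u)$ controls the values $g^r(x;v(x))$ at nearby points $x$, where
\[
v(x)=u+\alpha(z-x),\qquad \alpha\ge 0.
\]
The theorem has three cases, in which a property of this kind holds along
each segment everywhere, off a countable set, or off a null set.

The only proof we know of this theorem is the original one. It rests on the
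duality formula of \cite[Theorem 3]{Las16}, which is deduced from an
estimate of Jules-Lassonde \cite[Theorem 2.1]{JL14} and from the analytic
form of Treiman's theorem \cite{Tre83} on contingent and Clarke tangent
cones in Banach spaces. It further uses a stability result for the upper
radial subderivative, a radial Lipschitz property, and a different
monotonicity theorem in each of the three cases.

\smallbreak
Our proof treats $v$ as a vector field. Its trajectories are straight, so a
bound on $g^r(x;v(x))$ can be integrated along each of them by a
one-variable argument. This bounds the difference quotients defining the
Clarke subdifferential, and makes Treiman's theorem unnecessary. Its flow is
nonexpansive, so it does not increase the distance to an invariant ray. By
penalizing with this distance, we carry the bound from $\del f$ back to $f$.
Thus $f$ inherits the local upper slopes of $g$, and a single monotonicity
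test settles the three cases together. Everything is proved from the
theorems of Ekeland and Hahn-Banach. The representation theorem
\cite[Theorem 4.3]{Las18} follows as well, with the help of the fundamental
theorem of calculus for the Henstock-Kurzweil integral.

One point in the statement requires care. In cases (2) and (3), the proof in
\cite{Las18} uses that $f$ is finite on certain segments with endpoints in
$\dom f$. This is an explicit hypothesis in \cite[Theorem 10]{Las17}, but it
does not follow from the definitions in \cite{Las18}, and both cases are
false without it (Subsection \ref{example}). We therefore state it, as
condition (D). It holds whenever $\Omega\cap\dom f$ is convex, $\Omega$
being the open set under consideration. Case (1) is proved with no added
hypothesis.

\smallbreak
Several ingredients are borrowed. The monotonicity test is a version of
Zygmund's lemma \cite[Chapter VI, \S7]{Sak37}. As a statement, Theorem
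\ref{field} is a form of Lassonde's duality formula; our contribution to it
is the proof. Its precursors include results of Borwein-Str\'ojwas
\cite{BS89} for constant fields, the equivalence of two Minty variational
inequalities in \cite{Las14}, and the criteria for monotonicity along
trajectories in \cite[Chapter 4]{CLSW98}. Integration along rays is a usual
tool for Minty inequalities \cite{CGR04}. The penalization is a shortened
form of the one in \cite{JL14}, and the closing density argument is that of
\cite{TZ10,Las17,Las18}.

Section \ref{line} deals with functions of one variable, and Section
\ref{subsub} with the field $v$. The main theorem is proved in Section
\ref{main}. Section \ref{comments} gives the counterexample and compares the
two proofs.

\section{Links between functions and Dini derivatives}\label{line}

We abbreviate lower semicontinuous to lsc. For $h:[a,b]\to\xR$ and
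$t\in[a,b{[}$, put
\[
D_+h(t):=\liminf_{s\searrow0}\frac{h(t+s)-h(t)}{s}
\]
if $h(t)$ is finite, and $D_+h(t):=-\infty$ otherwise.

\begin{proposition}[Monotonicity test]\label{mono}
Let $h:[a,b]\to\xR$ be lsc and let $E\subset[a,b{[}$, possibly empty.
Assume that $D_+h<0$ on $[a,b{[}\setminus E$, that $h$ is right continuous at
each point of $E$, and that $h(E)$ contains no nondegenerate interval.
Then $h(b)\le h(a)$.
\end{proposition}

\begin{proof}
Otherwise, pick $\lambda\notin h(E)$ with $h(a)<\lambda<h(b)$, and let $t$
be the largest point of the compact set $\{h\le\lambda\}$. Then $t<b$ and
$h(t)\le\lambda<h(s)$ for all $s\in{]}t,b]$. Hence $D_+h(t)\ge0$, so
$t\in E$. Right continuity now gives $h(t)=\lambda$, a contradiction.
\end{proof}

A function $h:[0,1]\to\R$ is \textit{AC on a set} $S$ if to each $\eps>0$
corresponds $\delta>0$ such that $\sum|h(d_i)-h(c_i)|<\eps$ for all finite
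families of non-overlapping intervals $[c_i,d_i]$ with $c_i,d_i\in S$ and
total length less than $\delta$. It is \textit{ACG} if it is continuous and
$[0,1]$ is covered by countably many sets on which it is AC. Intersecting two
such covers shows that the ACG functions form a vector space. This space
contains the affine functions. The next property is classical.

\begin{proposition}[Lusin's property]\label{lusin}
An ACG function maps null sets to null sets.
\end{proposition}

\begin{proof}
It suffices to consider a null set $E$ on which the function $h$ is AC. Given
$\eps$ and the corresponding $\delta$, cover $E$ by disjoint open intervals
$I_k$ that meet $E$ and have total length less than $\delta$. Choosing two
points in each $E\cap I_k$ and taking suprema, we get
$\sum_k\diam h(E\cap I_k)\le\eps$. So $h(E)$ has outer measure at most $\eps$.
\end{proof}

\section{Links between subderivatives and subdifferentials along a field}
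\label{subsub}

We work in the setting of \cite{Las18}. Let $X$ be a real Banach space with
dual $X^*$, and let $B(x,r)$ denote an open ball. Let $\Lsc(X)$ be the set of
lsc functions $f:X\to\xR$ for which $\dom f:=\{f<+\infty\}$ is nonempty. The
\textit{radial} and the \textit{Clarke-Rockafellar subderivatives} of $f$ at
$x\in\dom f$ are
\begin{align*}
f^r(x;u)&:=\liminf_{t\searrow0}\frac{f(x+tu)-f(x)}{t},\\
f^\uparrow(x;u)&:=\sup_{\delta>0}
\limsup_{\substack{t\searrow0\\(y,f(y))\to(x,f(x))}}
\inf_{u'\in B(u,\delta)}\frac{f(y+tu')-f(y)}{t}.
\end{align*}
Both are $-\infty$ when $x\notin\dom f$. The two \textit{regularizations} of
$f^r$ are
\begin{align*}
f^\natural(z;u)&:=\inf_{\alpha\ge0}\limsup_{x\to_u z}f^r(x;u+\alpha(z-x)),\\
f^{\natural\natural}(z;u)&:=\inf_{\alpha\ge0}\limsup_{x\to z}f^r(x;u+\alpha(z-x)).
\end{align*}
Here $\limsup_{x\to z}$ is the infimum over $r>0$ of the suprema over
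$B(z,r)$, and $\limsup_{x\to_uz}$ is defined likewise with the
\textit{drops} $\bigcup_{0<t<r}B(z+tu,tr)$ in place of the balls. Drops are
open, and each ball about $z$ contains one, so
$f^\natural\le f^{\natural\natural}$.

The \textit{Clarke subdifferential} $\del_Cf(x)$ consists of the
$x^*\in X^*$ with $\la x^*,u\ra\le f^\uparrow(x;u)$ for all $u$. A
\textit{subdifferential} $\del$ assigns to each $f$ and $x$ a set
$\del f(x)$, lying between the subdifferential of convex analysis and
$\del_Cf(x)$, subject to the \textit{Separation Principle}:

\medbreak\noindent
(SP) \textit{If $f,\psi\in\Lsc(X)$, $\psi$ is convex and Lipschitz near
$x\in\dom f$, and $x$ is a local minimizer of $f+\psi$, then
$0\in\delc f(x)+\del\psi(x)$.}
\medbreak\noindent
Here $x^*\in\delc f(x)$ means that there are nets $x_\nu$ and
$x_\nu^*\in\del f(x_\nu)$ with
\begin{equation}\label{closure}
(x_\nu,f(x_\nu))\to(x,f(x)),\qquad x_\nu^*\xrightarrow{w^*}x^*,\qquad
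\limsup_\nu\,\la x_\nu^*,x_\nu-x\ra\le0.
\end{equation}
We shall only use convex $\psi$ that are Lipschitz on $X$. Their difference
quotients increase with $t$, so $\psi^\uparrow(x;u)\le\psi(x+u)-\psi(x)$.
Thus (SP) provides
\begin{equation}\label{sp}
x^*\in\delc f(x)\quad\text{such that}\quad
-\la x^*,u\ra\le\psi(x+u)-\psi(x)\quad\text{for all }u\in X.
\end{equation}
We fix a subdifferential $\del$, and write
$\dom\del f:=\{x:\del f(x)\ne\emptyset\}\subset\dom f$ and
$f^\del(x;u):=\sup\{\la x^*,u\ra:x^*\in\del f(x)\}$.

\begin{fact}[Ekeland's principle \cite{Eke74}]\label{ekeland}
Let $F$ be lsc and bounded below on a closed set $B\subset X$, and finite at
$z\in B$. For each $\eta>0$ there is $x\in B$ that satisfies
$F(x)+\eta\|x-z\|\le F(z)$ and minimizes $F+\eta\|\cdot-x\|$ on $B$.
\end{fact}

\begin{proposition}[Density]\label{density}
For $f\in\Lsc(X)$ and $z\in\dom f$, there are points $a_n\in\dom\del f$ with
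$a_n\to z$ and $\limsup_n f(a_n)\le f(z)$.
\end{proposition}

\begin{proof}
The argument is standard. Apply Fact \ref{ekeland} with $\eta=n$ on a closed
ball about $z$ where $f$ is bounded below. The resulting points satisfy
$f(x_n)+n\|x_n-z\|\le f(z)$, so $x_n\to z$. For large $n$ they are interior
to the ball, and $\delc f(x_n)\ne\emptyset$ by (SP). By \eqref{closure},
there is $a_n\in\dom\del f$ with $\|a_n-x_n\|<1/n$ and $f(a_n)<f(z)+1/n$.
\end{proof}

\begin{theorem}[Bounds along a field]\label{field}
Let $f\in\Lsc(X)$, let $V\subset X$ be open, and let $v(x):=w-\alpha x$ with
$w\in X$ and $\alpha\ge0$. For $c\in\R$, the following are equivalent:
\smallbreak
{\rm(a)} $f^r(x;v(x))\le c$ for all $x\in V$;
\smallbreak
{\rm(b)} $f^\del(x;v(x))\le c$ for all $x\in V$.
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). Let $x\in V\cap\dom f$ and $c'>c$. Since
\[
v(y+sv(y))=(1-\alpha s)\,v(y),
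\]
there is $t_0>0$ such that, for all $y$ near $x$ and all $s\in[0,t_0]$,
\[
f^r(y+sv(y);v(y))\le\frac{c}{1-\alpha s}<c'.
\]
Proposition \ref{mono}, applied to $s\mapsto f(y+sv(y))-c's$ with
$E=\emptyset$, gives
\[
f(y+tv(y))\le f(y)+c't\qquad(0<t\le t_0).
\]
As $v(y)\to v(x)$ when $y\to x$, we may take $u'=v(y)$ in the definition of
$f^\uparrow$. Hence $f^\del(x;v(x))\le f^\uparrow(x;v(x))\le c'$, and (b)
follows.

\smallbreak
(b) $\Rightarrow$ (a). For nets as in \eqref{closure} with $x\in V$, we
eventually have
\[
\la x_\nu^*,v(x)\ra=\la x_\nu^*,v(x_\nu)\ra+\alpha\la x_\nu^*,x_\nu-x\ra
\le c+\alpha\la x_\nu^*,x_\nu-x\ra.
\]
Therefore
\begin{equation}\label{hat}
\la x^*,v(x)\ra\le c\quad\text{for all }x\in V\text{ and }x^*\in\delc f(x).
\end{equation}

Suppose that $f^r(z;u)>c$ for some $z\in V$, where $u:=v(z)$. Let $d$ be the
distance to the ray $R:=\{z+tu:t\ge0\}$, and fix $\tau>0$ with
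$\alpha\tau\le1$. The map
$x\mapsto x+\tau v(x)=z+(1-\alpha\tau)(x-z)+\tau u$ is nonexpansive and sends
$R$ into $R$. Hence
\begin{equation}\label{ray}
d(x+\tau v(x))\le d(x)\quad\text{for all }x\in X.
\end{equation}
If $u\ne0$, choose $\ell\in X^*$ with $c<\la\ell,u\ra<f^r(z;u)$. If $u=0$,
take $\ell=0$. In both cases $\la\ell,u\ra>c$, and there is a closed ball
$B\subset V$ about $z$ such that $F:=f-\ell$ is bounded below on $B$ and has
$z$ as its only minimizer on $B\cap R$.

Fact \ref{ekeland}, applied to $F+nd$ with $\eta=1/n$, gives $x_n\in B$ that
satisfies $F(x_n)+nd(x_n)\le F(z)$ and minimizes $f+\psi_n$ on $B$, where
\[
\psi_n:=-\ell+nd+\tfrac1n\|\cdot-x_n\|
\]
is convex and Lipschitz. The sequence $(x_n)$ is bounded and $d(x_n)\to0$, so
a subsequence converges to a point of $B\cap R$. At this point $F\le F(z)$ by
lower semicontinuity, so the point is $z$. Along the subsequence, $x_n$ is
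thus eventually interior to $B$. Let $x_n^*$ be given by \eqref{sp}. By
\eqref{hat} and \eqref{ray},
\[
-c\le-\la x_n^*,v(x_n)\ra
\le\frac{\psi_n(x_n+\tau v(x_n))-\psi_n(x_n)}{\tau}
\le-\la\ell,v(x_n)\ra+\frac{\|v(x_n)\|}{n}.
\]
In the limit $\la\ell,u\ra\le c$, a contradiction.
\end{proof}

\section{Links between functions and their subdifferentials}\label{main}

Let $\LC(X)$ and $\LACG(X)$ consist of the $f\in\Lsc(X)$ that are
respectively continuous and ACG along each segment contained in $\dom f$. The
three classes of \cite{Las18} consist of the $g\in\Lsc(X)$ with convex domain
that satisfy the following on each segment $[a,a+u]\subset\dom g$, where
$x_t:=a+tu$.
\begin{itemize}
\item $\Lsc^{\natural\natural}(X)$: $\gsu(x_t;u)=g^r(x_t;u)<+\infty$ for all
$t\in[0,1{[}$.
\item $\LC^{\natural n}(X)$: $g\in\LC(X)$, and $\gu(x_t;u)=g^r(x_t;u)\in\R$
for all but countably many $t\in[0,1]$.
\item $\LACG^{\natural a}(X)$: $g\in\LACG(X)$, and
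$\gu(x_t;u)=g^r(x_t;u)\in\R$ for almost all $t\in[0,1]$.
\end{itemize}

\begin{proposition}[Transfer of slopes]\label{transfer}
Let $f,g\in\Lsc(X)$ satisfy $\del f\subset\del g$ near $z\in\dom g$, and let
$u\in X$, $c\in\R$. If $\gu(z;u)<c$ (respectively, $\gsu(z;u)<c$), then
$s\mapsto f(z+su)-cs$ is nonincreasing on ${]}0,\delta{[}$ (respectively, on
${]}{-\delta},\delta{[}$) for some $\delta>0$.
\end{proposition}

\begin{proof}
There are $c'<c$, $\alpha\ge0$ and a drop (respectively, a ball) $V$ at $z$
on which $\del f\subset\del g$ and $g^r(x;v(x))\le c'$, where
$v(x):=u+\alpha(z-x)$. By Theorem \ref{field} and the inclusion, this bound
on $V$ passes from $g^r$ to $g^\del$, then to $f^\del$, then to $f^r$. At
$x=z+su\in V$ with $|s|$ small, it reads
$f^r(z+su;u)\le c'/(1-\alpha s)<c$. Apply Proposition \ref{mono} with
$E=\emptyset$.
\end{proof}

Here is the condition announced in the introduction, for functions $f,g$ and
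a set $\Omega$:
\begin{equation}\tag{D}
[a,b]\subset\dom f\quad\text{for all }a\in\Omega\cap\dom\del f
\text{ and }b\in\Omega\cap\dom f\cap\dom g.
\end{equation}

\begin{theorem}[Subdifferential determination]\label{determination}
Let $f,g\in\Lsc(X)$, and let $\Omega\subset X$ be an open convex set that
meets $\dom f$ and on which $\del f\subset\del g$. Assume one of the
following:
\smallbreak
{\rm(1)} $g\in\Lsc^{\natural\natural}(X)$;
\smallbreak
{\rm(2)} $g\in\LC^{\natural n}(X)$, $f\in\LC(X)$, and {\rm(D)} holds;
\smallbreak
{\rm(3)} $g\in\LACG^{\natural a}(X)$, $f\in\LACG(X)$, and {\rm(D)} holds.
\smallbreak\noindent
Then there is $C\in\R$ such that $f=g+C$ on $\Omega\cap\dom f$.
\end{theorem}

\begin{proof}
The set $A:=\Omega\cap\dom\del f$ is nonempty by Proposition \ref{density}.
It lies in $\dom f\cap\dom g$ because $\del f\subset\del g$ on $\Omega$. Fix
$a\in A$ and $b\in\Omega\cap\dom f\cap\dom g$, so that
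$[a,b]\subset\Omega\cap\dom g$. Put
\[
u:=b-a,\qquad x_t:=a+tu,\qquad\varphi(t):=f(x_t),\qquad\gamma(t):=g(x_t).
\]

\textit{First step.} We claim that $\gamma$ is continuous on $[0,1]$, that
$\varphi$ is right continuous on $[0,1{[}$ as a map into $\xR$, and that
\begin{equation}\label{good}
\gu(x_t;u)\le D_+\gamma(t)\in\R\quad\text{for all }t\in[0,1{[}\setminus E,
\end{equation}
where $E\subset[0,1{[}$ is $\{0\}$ in case (1), countable in case (2), and
null in case (3).

In cases (2) and (3) this is part of the hypotheses. In case (1), apply
Proposition \ref{transfer} to the pairs $(f,g)$ and $(g,g)$. Near each
$t\in[0,1{[}$, the functions $\varphi(s)-cs$ and $\gamma(s)-cs$ are
nonincreasing for some $c$. Being lsc, they are right continuous at $t$. The
same argument on the reversed segment shows that, near each $t\in{]}0,1]$,
some function $\gamma(s)+cs$ is nondecreasing. So $\gamma$ is left continuous
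at $t$, and $D_+\gamma(t)\ge-c$ if $t<1$. Since $\gu\le\gsu$, the claim
follows.

\smallbreak
\textit{Second step.} Let $\eps>0$, and consider the lsc function
$h(t):=\varphi(t)-\gamma(t)-2\eps t$ on $[0,1]$. Let
$t\in[0,1{[}\setminus E$ with $h(t)$ finite, and put $c:=D_+\gamma(t)+\eps$.
By \eqref{good}, Proposition \ref{transfer} and the right continuity of
$\varphi$, we have $\varphi(t+s)\le\varphi(t)+cs$ for small $s>0$. Hence
\[
D_+h(t)\le c-D_+\gamma(t)-2\eps<0.
\]
The set $h(E)$ is countable in cases (1) and (2), and null in case (3) by
Proposition \ref{lusin}. So Proposition \ref{mono} gives $h(1)\le h(0)$.
Letting $\eps\to0$, we obtain
\begin{equation}\label{compare}
f(b)-g(b)\le f(a)-g(a).
\end{equation}

\textit{Third step.} Two points of $A$ can be exchanged in \eqref{compare},
so $f-g$ equals a constant $C$ on $A$. Now let $b\in\Omega\cap\dom f$ be
arbitrary, and take $a_n\in A$ tending to $b$ as in Proposition
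\ref{density}. Then
\[
g(b)\le\liminf_n g(a_n)=\liminf_n f(a_n)-C\le f(b)-C.
\]
In particular $b\in\dom g$, and \eqref{compare} gives the opposite inequality.
\end{proof}

We turn to representation. The \textit{ACG$_*$} functions are defined like
the ACG functions, with the oscillation of $h$ on $[c_i,d_i]$ in place of
$|h(d_i)-h(c_i)|$. The next fact was not used above.

\begin{fact}[{\cite[Corollary 6.19 and Theorem 9.17]{Gor94}}]\label{hk}
An ACG$_*$ function $h$ on $[0,1]$ is differentiable almost everywhere. Any
function equal to $h'$ almost everywhere has Henstock-Kurzweil integral
$h(1)-h(0)$.
\end{fact}

\begin{theorem}[Subdifferential representation]\label{representation}
Let $g\in\Lsc(X)$, $[a,a+u]\subset\dom g$ and $x_t:=a+tu$. For all
$t\in[0,1]$,
\[
\gu(x_t;u)=\inf_{\alpha\ge0}\limsup_{x\to_ux_t}g^\del(x;u+\alpha(x_t-x)).
\]
If $t\mapsto g(x_t)$ is ACG$_*$ and $\gu(x_t;u)=g^r(x_t;u)$ for almost all
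$t$, then, in the sense of Henstock-Kurzweil,
\[
g(a+u)-g(a)=\int_0^1\gu(x_t;u)\,dt.
\]
\end{theorem}

\begin{proof}
Let $v(x):=u+\alpha(x_t-x)$. By Theorem \ref{field}, $g^r(x;v(x))$ and
$g^\del(x;v(x))$ have the same supremum on every drop. This gives the first
formula. The second is Fact \ref{hk} for $h(t)=g(x_t)$.
\end{proof}

\section{An example and comments}\label{comments}

\subsection{The condition (D)}\label{example}

Take $X=\Omega=\R$, $\del=\del_C$, and
\[
g(x):=\sqrt{|x-x^2|},\qquad
f(x):=\begin{cases}x&\text{if }x\in\{0,1\},\\+\infty&\text{otherwise.}\end{cases}
\]
The function $g$ is locally absolutely continuous, and is $C^1$ off
$\{0,1\}$. Thus $\gu(x;u)=g^r(x;u)\in\R$ whenever $x\notin\{0,1\}$ or $u=0$,
and $g$ belongs to both $\LC^{\natural n}(\R)$ and $\LACG^{\natural a}(\R)$.
The function $f$ is lsc. It belongs to $\LC(\R)$ and $\LACG(\R)$, because the
only segments in its domain are points.

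For each $m\in\R$, the points $0$ and $1$ are local minimizers of
$x\mapsto g(x)-mx$. So $\del_Cg(0)=\del_Cg(1)=\R$. Elsewhere $\del_Cf$ is
empty, hence $\del_Cf\subset\del_Cg$ on $\R$. Yet $f-g$ takes the values $0$
and $1$ on $\dom f$.

Consequently, cases (2) and (3) of \cite[Theorem 4.2]{Las18} fail if they are
read with no condition on $\dom f$. The proof given there applies a
monotonicity theorem for continuous real-valued functions to $f-g$ on exactly
the segments that occur in (D).

\subsection{The case of everywhere upper semismooth functions}

In case (1), the first two steps of our proof never use that $f(b)$ is
finite. So \eqref{compare} holds for all $b\in\Omega\cap\dom g$. It follows
that $\Omega\cap\dom f=\Omega\cap\dom g$, and that $f=g+C$ on the whole of
$\Omega$. In particular, (D) is automatic in this case.

\subsection{Comparison with the original proof}

The passage from $g^r$ to $\del g$ is made in \cite{Las16} through the
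Dini-Hadamard subderivative and Treiman's theorem, which can in turn be
obtained from a multidirectional mean value inequality \cite{CGT09}. Those
tools give more than the determination theorem needs, since they accept a
bound on the Dini-Hadamard subderivative, which is smaller than $g^r$. The
three classes are defined by bounds on $g^r$ itself, and for these the
implication (a) $\Rightarrow$ (b) of Theorem \ref{field} suffices. We do not
reprove the part of the duality formula that concerns the Dini-Hadamard
subderivative.

In the converse direction, the single inequality \eqref{ray} replaces the
separate estimates of $\la x_n^*,u\ra$ and $\la x_n^*,x_n-z\ra$ in
\cite{JL14} and their recombination in \cite{Las16}. Proposition
\ref{transfer} does the work of both \cite[Proposition 7]{Las16} and
\cite[Proposition 4.1]{Las18}. Finally, Propositions \ref{mono} and
\ref{lusin} replace the three monotonicity theorems, which \cite{Las18} draws
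from \cite[Lemma 4.1]{JL13}, \cite[Proposition 3]{Las17} and
\cite[Theorem 6.25]{Gor94}.

\end{document}
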